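# The Limits of Statistical Abstraction Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical refinement, introduced by Liang, Tripp and Naik, pins a few components of an abstraction, switches on each of the others independently with a common probability, and observes whether a monotone black-box analysis proves a query. Suppose that $d$ of the $n$ components matter and that every minimal abstraction has size at most $s$. We prove two results about all algorithms with this form of access.

(i) A component that matters can be found with $O(\sigma^{-2}d^{2\sigma/(\sigma+1)}\log n)$ calls, where $\sigma=\min\{s,\lfloor\ln d\rfloor\}$. This improves on $O(d^2\log n)$. For $s\ge2$ and $d^C\le n\le\exp(d^{1/C})$, with $C$ an absolute constant and at most $n^{1/4}$ components pinned per call, the bound is optimal within a factor $O((\log n)^{3/(\sigma+1)})$. That factor is constant when $s\ge\ln\ln n$.

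(ii) For $s\le b\le d/1024$, finding a proving abstraction of size at most $b$ while pinning at most $b$ components per call takes at least $(d/1024b)^{s/4}/\sqrt{\ln(d/b)}-1$ calls. Hence the published polynomial guarantee for StatRefine is false, and no choice of scores or sampling probabilities restores it.

***Keywords*** static analysis, minimal abstractions, monotone functions, sample complexity, lower bounds

## 1. Introduction

A parametric static analysis lets its user decide where to spend precision. Liang, Tripp and Naik [7] showed experimentally that precision is often needed at very few sites, and they proposed two black-box algorithms for locating them. ActiveCoarsen shrinks an abstraction that already proves the query. StatRefine grows one from nothing. It samples random extensions of its current abstraction and adds the component most associated with success.

Their Theorem 2 gives StatRefine $O(d^2\log n)$ samples per iteration and concludes that $s$ iterations produce a minimal abstraction. Here $n$ counts all components, $d$ counts those occurring in some minimal abstraction, and $s$ bounds the size of a minimal abstraction. ActiveCoarsen needs only $O(s\log n)$ calls. Is the factor $d^2$ caused by a crude statistic, or by the samples themselves? We study this question separately for one iteration and for the whole task.

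For one iteration, a better statistic helps, and we determine by how much (Section 3). For fixed $s$, $O(d^{2s/(s+1)}\log n)$ calls suffice. This is $d^{4/3}\log n$ for $s=2$ and $d^{3/2}\log n$ for $s=3$. When $n$ is a sufficiently large polynomial in $d$ and each call pins at most $n^{1/4}$ components, these exponents are optimal for every $s\ge2$. Under the same conditions, the complexity for $s\ge\ln d$ is $\Theta(d^2\log n/\log^2 d)$. The lower bound allows unlimited computation and a new, adaptively chosen sampling probability at every call.

For the whole task, the stated guarantee cannot be achieved (Section 4). For fixed $s$, an algorithm that pins at most $s$ components per call needs $d^{s/4-o(1)}$ calls, which exceeds the published bound already at $s=9$. A polynomial bound becomes possible if the algorithm may pin $d$ components.

These are worst-case results in the black-box model of [7]. They do not affect ActiveCoarsen or the experiments of that paper, which used ActiveCoarsen.

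## 2. Problem Formulation

Let $\mathbb J$ be a set of $n$ components. An abstraction is a subset $x\subseteq\mathbb J$. We consider a single query and write $f(x)=1$ if $x$ proves it and $f(x)=0$ otherwise. In the notation of [7], $f=1-\mathbf F$. We assume that $f$ is monotone, $f(\emptyset)=0$ and $f(\mathbb J)=1$.

A *minimal abstraction* is an inclusion-minimal $x$ with $f(x)=1$. A component is *dependent* if it lies in some minimal abstraction. The value of $f$ is determined by the dependent components. For $3\le d\le n$, let $\mathcal F(n,d,s)$ consist of the functions with at most $d$ dependent components whose minimal abstractions all have size at most $s$.

### 2.1 Statistical Learners

**Definition 1** (Statistical learner)**.** *A statistical learner with budget $b$ is a randomized algorithm that accesses $f$ through calls of the following form. It chooses a pinned set $P\subseteq\mathbb J$ with $|P|\le b$ and a rate $\alpha\in[0,1]$. A fresh set $R$ is drawn by including each component independently with probability $\alpha$. The learner receives $x=P\cup R$ and $f(x)$.*

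Both choices may depend on all earlier calls, so a learner may backtrack. By taking $\alpha=0$ it can evaluate any abstraction of size at most $b$. We count calls and place no limit on other computation. StatRefine is a statistical learner with budget $s$.

### 2.2 Hypergraph Analyses

An $s$-uniform hypergraph on a set $D\subseteq\mathbb J$ defines an analysis: $f(x)=1$ exactly when $x$ contains an edge. If $|D|=d$ and there is at least one edge, then $f\in\mathcal F(n,d,s)$, and its minimal abstractions are the edges. Both lower bounds use random hypergraphs, at different densities.

## 3. Finding a Dependent Component

The bounds in this section are expressed through
$$\sigma=\min\{s,\lfloor\ln d\rfloor\},\qquad \Phi(d,s)=\sigma^{-2}\,d^{2\sigma/(\sigma+1)}.$$

### 3.1 Refinement via Conditional Scores

Suppose that about half of the samples at rate $\alpha$ prove the query. There are two ways to detect a dependent component. Correlating single components with the outcome takes roughly $\alpha d^2$ samples or fewer, which is good when $\alpha$ is small. Waiting until a fixed minimal abstraction has appeared repeatedly takes roughly $\alpha^{-s}$ samples, which is good when $\alpha$ is large. The two costs meet at $d^{2s/(s+1)}$.

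The algorithm in Figure 1 covers both cases. It scores each component $j$ within the samples that contain a small set $S$.

> FindDependent($\delta$):
>
> 1. Set $\ell\leftarrow\ln(8n/\delta)$ and $N\leftarrow\lceil C'\Phi(d,s)\ell\rceil$, for a large absolute constant $C'$.
> 2. By bisection, find a rate $\alpha$ at which $\Pr[f(x)=1]\in[1/4,3/4]$. Set $v\leftarrow\alpha(1-\alpha)$.
> 3. Draw $x_1,\dots,x_N$ at rate $\alpha$, pinning nothing.
> 4. For each $S$ with $|S|<s$ and each $j\notin S$, compute
> $$\mathrm{score}(S,j)=\sum_{i:\ S\subseteq x_i,\ f(x_i)=0}\bigl(\alpha-\mathbf 1[j\in x_i]\bigr).$$
> 5. Return any $j$ such that, for some $S$,
> $$\mathrm{score}(S,j)>\tau_S:=\sqrt{2N\alpha^{|S|}v\,(|S|+1)\ell}+(|S|+1)\ell.$$

Figure 1: Finding one dependent component.

**Theorem 1** (Properties of FindDependent)**.** *For every $f\in\mathcal F(n,d,s)$ and $0<\delta<1$, FindDependent returns a dependent component with probability at least $1-\delta$. It has budget $0$ and makes $O(\Phi(d,s)\log(n/\delta))$ calls.*

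The proofs of Theorems 1–3 are in Appendix A.

### 3.2 A Lower Bound for Every Statistic

The hard instance is a random hypergraph whose threshold is close to the rate at which the two costs meet. The difficulty is that the same edge can occur in several samples, so the outcomes cannot be treated as independent.

We examine one vertex $j$ at a time. Among the potential edges avoiding $j$, we reveal all except those that can affect only one sample. The unrevealed sets supply exactly independent noise. We show that this noise hides $j$, provided the edges through $j$ also stay unknown.

**Theorem 2** (Cost of one dependent component)**.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge2$, $d\ge3$ and $d^C\le n\le\exp(d^{1/C})$. Suppose a statistical learner has budget at most $n^{1/4}$ and makes at most*
$$c\,\Phi(d,s)\,(\ln n)^{1-3/(\sigma+1)}$$
*calls. Then for some $f\in\mathcal F(n,d,s)$ it returns a dependent component with probability at most $1/10$.*

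In this range, $s\ge\ln\ln n$ implies $(\ln n)^{3/(\sigma+1)}\le e^3$. Theorems 1 and 2 then agree up to an absolute constant.

## 4. Finding a Minimal Abstraction

### 4.1 Small Budgets

The proof of Theorem 2 in [7] argues that each added component is dependent. It does not show that the added components belong to the same minimal abstraction. The next theorem shows that no learner with a small budget can close this gap.

**Theorem 3** (Cost of a small proving abstraction)**.** *Let $1\le s\le b\le d/1024$ and $d\le n$. Suppose a statistical learner with budget $b$ makes at most $N$ calls. Suppose that on every $f\in\mathcal F(n,d,s)$, with probability at least $2/3$, it returns an $x$ with $|x|\le b$ and $f(x)=1$. Then*
$$N+1\ \ge\ \frac{1}{\sqrt{\ln(d/b)}}\left(\frac{d}{1024\,b}\right)^{s/4}.$$

Take $n=d$ and $b=s=9$. The bound is $\Omega(d^{9/4}/\sqrt{\log d})$, whereas Theorem 2 of [7] promises $O(d^2\log d)$. That theorem is therefore false. It assumes that $d$ and $s$ are known exactly, and the end of our proof covers this case.

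### 4.2 Upper Bounds

**Proposition 4** (Two statistical learners that succeed)**.** *Let $f\in\mathcal F(n,d,s)$.*

1. *With budget $d$, a minimal abstraction can be found with probability $1-\delta$ in $O(d\,\Phi(d,s)\log(n/\delta))$ calls.*
2. *With an integer budget $b$, $s\le b\le n$, a proving abstraction of size at most $b$ can be found in $O((3e)^s(n/b)^{s/2})$ expected calls. Another $b$ calls make it minimal.*

*Proof.* For the first part, start with $P=\emptyset$. While $f(P)=0$, run FindDependent($\delta/d$) on $x\mapsto f(P\cup x)$ and add its output to $P$. This function is in $\mathcal F(n,d,s)$, and its dependent components are dependent components of $f$ outside $P$. So $d$ iterations suffice. Then try deleting each member of $P$ once, as in ScanCoarsen [7].

For the second part, let $t=\sqrt{nb}$ and sample at rate $\alpha=t/n$. By Markov's inequality, with probability at least $\alpha^s/2$ a sample contains a fixed minimal abstraction and at most $2t$ other components. Repeat until a proving sample $x$ has size at most $3t$. If $|x|>b$, test uniformly random $b$-subsets of $x$. Each contains a given minimal abstraction of size $k\le s$ inside $x$ with probability $\binom bk/\binom{|x|}k\ge(b/3et)^s$. Finish by scanning. □

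### 4.3 Discussion of Bounds

| Task | Upper bound | Lower bound |
|---|---|---|
| Dependent component, fixed $s\ge2$ | $O(d^{2s/(s+1)}\log n)$ | $\Omega(d^{2s/(s+1)}(\log n)^{(s-2)/(s+1)})$ |
| Dependent component, $s\ge\ln d$ | $O(d^2\log n/\log^2d)$ | $\Omega(d^2\log n/\log^2d)$ |
| Minimal abstraction, fixed $s$, budget $s$, $n=d$ | $O(d^{s/2})$ | $\Omega(d^{s/4}/\sqrt{\log d})$ |

Table 1: Calls needed by statistical learners for constant error. The first two lower bounds assume the budget and the range of $n$ in Theorem 2.

ActiveCoarsen escapes these bounds because it samples inside an earlier successful sample, and so keeps the minimal abstraction hidden there. A statistical learner can carry only $b$ components of that sample into its next call.

## 5. Related Work

Finding one relevant variable is a central step in learning juntas [8]. Arpe and Mossel [1] study it with examples drawn at several biases. For general juntas their sample bounds are exponential in the number of relevant variables.

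Blanc, Koch, Lange and Tan [3] certify monotone functions by repeatedly fixing an influential variable at the critical probability. We take the bisection step from them. They assume small certificates for both values of the function, while $s$ bounds only the certificates for the value 1. Their exponential lower bound for random examples uses a conjunction under the uniform distribution, which becomes easy when the learner chooses the rate. With unrestricted calls, Gupta and Manoj [5] find a minimal certificate using one binary search per element.

For a balanced monotone function under the uniform distribution, a saving of $\log^2d$ follows directly from the theorem of Kahn, Kalai and Linial [6]. We use Talagrand's extension to biased measures [11]. Blum, Burch and Langford [4] used random monotone DNF formulas of logarithmic width to limit weak learning, and O'Donnell and Wimmer [10] matched their bound. Our hard distributions are of the type used in [4], and the coupling in Theorem 3 builds on the idea that outcomes look independent until a term is seen twice. Theorem 2 must work beyond that point to reach the exponent $2s/(s+1)$.

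The case $s=1$ is group testing with Bernoulli designs, where even weak recovery is known to be costly [9, 12]. The truncated second-moment method that we use is standard for such planted problems. Austhof, Reyzin and Tani [2] study the recovery of an entire random hypergraph from nonadaptive tests. We know of no earlier lower bound with a superlinear power of $d$ for finding one relevant variable of a monotone function from random examples.

## 6. Conclusion

In the range of Theorem 2, the factor $d^2$ in one iteration of statistical refinement can be lowered to $\Phi(d,s)$ and essentially no further. Completing a minimal abstraction with a small budget requires an exponent that grows with $s$. Two gaps remain: the logarithmic factor in Theorem 2 for small $s$, and the exponent between $s/4$ and $s/2$ in the last row of Table 1.

## A. Proofs

We use the inequalities of Hoeffding, Bernstein and Chernoff. One form recurs. If independent variables lie in $[0,B]$ and their means sum to at most $\mu$, then
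$$\Pr[\text{their sum is at least }2\mu]\le e^{-\mu/(3B)}.\tag{1}$$

### Proof of Theorem 1

***Bisection.*** The probability $\mu(\alpha)=\Pr[f(x)=1]$ increases from 0 to 1. It is $d$-Lipschitz, by coupling the dependent components. At each midpoint, estimate $\mu$ to within $1/16$, and stop if the estimate is in $[3/8,5/8]$. Until we stop, the values of $\mu$ at the two ends of the interval differ by at least $1/8$. So $O(\log d)$ steps suffice. With $O(\ell)$ calls per step, all estimates are accurate except with probability $\delta/2$. The cost is $O(\Phi\ell)$, since $\Phi\ge d/\ln^2d$.

***Scores.*** Let $g(S)=\Pr[f(x\cup S)=0]$ at the chosen rate. Each sample contributes to $\mathrm{score}(S,j)$ a term in $[\alpha-1,\alpha]$, with mean
$$\alpha^{|S|+1}\bigl(g(S)-g(S\cup\{j\})\bigr)$$
and second moment at most $\alpha^{|S|}v$. By Bernstein's inequality, a deviation exceeding $\tau_S$ in a specified direction has probability at most $(\delta/8n)^{|S|+1}$.

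If $j$ is not dependent, the mean is zero. A union bound shows that no such $j$ passes the test, except with probability $\delta/7$. It remains to exhibit one pair whose expected score exceeds $2\tau_S$, since that pair passes except with probability $\delta/8$. There are two candidates.

First, let $I_j=\Pr[f(x\cup\{j\})\ne f(x\setminus\{j\})]$ and $I=\max_jI_j$. For $S=\emptyset$ and a maximizing $j$, the expected score is $NvI$. This suffices once $N$ is a large constant times $A\ell$, where $A=1/(vI^2)$.

Second, add the members of a minimal abstraction one at a time. The value of $g$ falls from at least $1/4$ to 0, so some step lowers it by at least $1/(4s)$. The corresponding pair suffices once $N$ is a large constant times $B\ell$, where $B=s^3\alpha^{-s}$.

***Balancing.*** We show that $\min\{A,B\}=O(\Phi)$. Put $K=v\sum_jI_j$. The Poincaré inequality gives $K\ge\operatorname{Var}f\ge3/16$. Talagrand's inequality [11, Theorem 1.1] states that for monotone $f$ and an absolute constant $C_0$,
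$$\operatorname{Var}f\le C_0\ln(2/v)\sum_j\frac{vI_j}{\ln(1/(vI_j))}.$$
Since $v\le1/4$, it follows that $vI\ge v^{C_1K}$ for an absolute constant $C_1\ge3$. Also $I\ge K/(vd)$. With $\kappa=2C_1K\ge1$, these give
$$A\le v^{-\kappa},\qquad A\le4C_1^2\,vd^2/\kappa^2.$$
Let $k=\min\{\kappa,s\}$. As $B\le s^3v^{-s}$, the quantity $\min\{A,B\}$ is at most both $4C_1^2vd^2/k^2$ and $k^3v^{-k}$. Take their geometric mean with weights $k/(k+1)$ and $1/(k+1)$. The powers of $v$ cancel and $k^{1/(k+1)}$ is bounded, so
$$\min\{A,B\}=O(\varphi(k)),\qquad\varphi(k)=(k+1)^{-2}d^{2k/(k+1)}.$$
The function $\varphi$ increases while $k+1\le\ln d$, and its maximum is $d^2/(e\ln d)^2$. If $s+1\le\ln d$, then $\varphi(k)\le\varphi(s)\le\Phi$. Otherwise $\sigma\le\ln d<\sigma+1$, and $\Phi$ is at least this maximum. □

### Proof of Theorem 2

Since $\mathcal F(n,d,\sigma)\subseteq\mathcal F(n,d,s)$, we may assume $2\le s=\sigma\le\ln d$. We choose $c$ small and then $C\ge600$ large. The hypothesis on $n$ forces $d$ to be as large as we wish. Constants in $O(\cdot)$ do not depend on $c$ or $C$.

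Put $L=\ln n\le d^{1/600}$ and $m=d-1$, and define
$$p=(d^2L^3)^{-1/(s+1)},\qquad\rho=p^{-s}\Big/\binom ms,\qquad\Delta=\rho\binom m{s-1}=\frac{s\,p^{-s}}{d-s},$$
$$\alpha_0=d^{-0.9},\qquad\alpha_1=pL^{1/s},\qquad N=\lfloor c\,pd^2L/s^2\rfloor.$$
This $N$ is the number of calls allowed by the theorem. Direct substitution gives $\rho<1$, $2\le N\le d^3$, $\alpha_0<\alpha_1$, and
$$p\ge d^{-2/3}/L,\qquad\alpha_1^s\le1/d,\qquad Np^s\le\frac c{s^2L^2},\qquad d^{1/3}\le\Delta\le\frac{2s\,p^{-s}}d.\tag{2}$$

Choose a uniformly random $d$-set $D\subseteq\mathbb J$. Make each $s$-subset of $D$ an edge independently with probability $\rho$. Choose $j\in D$ uniformly and put $V=D\setminus\{j\}$. Let $H$ consist of the edges inside $V$. Let $G$ consist of the $(s-1)$-sets $S\subseteq V$ for which $S\cup\{j\}$ is an edge.

Draw independent uniform numbers $U_{iu}\in[0,1]$ for $i\le N$ and $u\in\mathbb J$, and put $x_i(\alpha)=\{u:U_{iu}\le\alpha\}$. We implement call $i$ as $P\cup x_i(\alpha)$.

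***Step 1: private sets.*** An $s$-subset of $V$ is *private to $i$* if it lies in $x_i(\alpha_1)$ and in no other $x_{i'}(\alpha_1)$. Call $U$ *good* if, for every $i$ and every $\alpha\in[\alpha_0,\alpha_1]$, the set $x_i(\alpha)$ contains at least $\frac14\alpha^s\binom ms$ sets private to $i$. We claim that $U$ is good except with probability $d^{-2}$.

Let $\varepsilon=d^{-1/100}$. Apply the Chernoff bound at the multiples of $1/d$ in $[\alpha_0/2,1]$, and round $\alpha$ down to such a multiple. Except with probability $\exp(-d^{\Omega(1)})$, every $X=x_i(\alpha)\cap V$ with $\alpha\ge\alpha_0$ has size $t\ge(1-2\varepsilon)\alpha m$. Then $t\ge d^{0.1}/2$ and
$$\binom ts\Big/\binom ms\ge\Bigl(\frac{t-s}m\Bigr)^s\ge\frac{\alpha^s}2.$$

Fix $i$, condition on row $i$ of $U$, and fix one of the at most $d$ resulting sets $X$, of size $t\ge d^{0.1}/2$. For $i'\ne i$, let $Y_{i'}$ be the fraction of the $s$-subsets of $X$ that lie in $x_{i'}(\alpha_1)$. These variables are independent, and their means sum to at most $N\alpha_1^s\le1/4$.

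By Hoeffding's inequality, $|X\cap x_{i'}(\alpha_1)|\le(\alpha_1+t^{-1/4})t$ except with probability $e^{-2\sqrt t}$. In that case
$$Y_{i'}\le(\alpha_1+t^{-1/4})^s\le2^s/d+4t^{-1/2}\le\varepsilon.$$
By (1), $\sum_{i'}\min\{Y_{i'},\varepsilon\}<1/2$ except with probability $e^{-1/(12\varepsilon)}$. Outside these exceptional events, at least half of the $s$-subsets of $X$ are private to $i$. There are polynomially many choices of $i,i',X$, so a union bound proves the claim.

***Step 2: a simpler experiment.*** Change the answers as follows. A call with $\alpha>\alpha_1$ receives 1. Any other call receives $f(x_i(\alpha))$, so its pinned set is ignored. We may assume the learner respects its budget and call limit on every sequence of answers. Let $\Lambda$ be the set of components that it ever pins or outputs in this experiment. Then $|\Lambda|\le Nn^{1/4}+1\le\sqrt n$.

Given a good $U$, each $x_i(\alpha_1)$ contains an edge except with probability $e^{-L/4}$. So all of them contain edges with probability $1-o(1)$. If this happens and $\Lambda\cap D=\emptyset$, the real experiment runs identically and the learner fails. Since $j$ is uniform in $D$, we have $\Pr[\Lambda\cap D\ne\emptyset]\le d\Pr[j\in\Lambda]$. We will show that
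$$\Pr[j\in\Lambda]=o(1/d).\tag{3}$$
The learner's average success probability is then $o(1)$. The hypergraph is nonempty with probability $1-o(1)$, so (3) proves the theorem.

***Step 3: overlaps.*** Define
$$w(\alpha)=\frac1{\exp\bigl((\alpha/p)^s/4\bigr)-1}\quad\text{for }\alpha_0<\alpha\le\alpha_1,$$
and $w(\alpha)=0$ elsewhere. For $(s-1)$-sets $S,S'\subseteq V$, let $\theta_i(S,S')$ be the maximum of $U_{iu}$ over $u\in S\cup S'\cup\{j\}$. Put $\psi(S,S')=\mathbb E\,w(\theta_i(S,S'))$.

Write $r=|S\cap S'|$ and $k=2s-1-r$. The substitution $z=(\alpha/p)^s$ gives
$$\psi(S,S')=p^k\,\frac ks\int_{(\alpha_0/p)^s}^{L}\frac{z^{k/s-1}}{e^{z/4}-1}\,dz.$$
Here $1\le k/s<2$, and the lower limit is at least $d^{-s}$. If $r=0$, then $k/s\ge3/2$ and the integral is bounded. Hence
$$\psi=O(p^{2s-1})\ \text{ if }r=0,\qquad\psi=O(sL\,p^{2s-1-r})\ \text{ for all }r.\tag{4}$$
For fixed $S'$ and uniform $S$, the overlap equals $r$ with probability at most $(s^2/m)^r$. Since $pm\ge d^{1/3}/(2L)$, the average of $\psi(S,S')$ over $S$ is
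$$O(p^{2s-1})\Bigl(1+sL\sum_{r\ge1}\bigl(s^2/(pm)\bigr)^r\Bigr)=O(p^{2s-1}).$$

Let $h_G(S')=N\sum_{S\in G}\psi(S,S')$. Its mean $\eta=N\rho\sum_S\psi(S,S')$ does not depend on $S'$. By (2),
$$\Delta\eta=O(N\Delta^2p^{2s-1})=O\bigl(Ns^2/(pd^2)\bigr)=O(cL).$$
By (2) and (4), each summand $N\psi(S,S')$ is $O(c/(sL))$. Fix $c$ so that $\Delta\eta\le L/40$ and each summand is at most $1/(6sL)$. In particular, $\eta\le1/2$.

Call $G$ *regular* if $|G|\le2\Delta$ and $h_G(S')\le1$ for all $S'$. By (1), $G$ is regular except with probability $e^{-\Delta/3}+d^sn^{-s}\le d^{-2}$.

Let $G'$ be an independent copy of $G$ on $V$. For regular $G$, the inequality $e^h-1\le2h$ on $[0,1]$ and the symmetry of $\psi$ give
$$\mathbb E_{G'}\exp\Bigl(\sum_{S'\in G'}h_G(S')\Bigr)\le\exp\Bigl(2\rho\sum_{S'}h_G(S')\Bigr)=e^{2|G|\eta}\le n^{1/10}.\tag{5}$$

***Step 4: very low rates.*** Call $i$ *early for $G$* if $x_i(\alpha_0)$ contains $S\cup\{j\}$ for some $S\in G$. Given a regular $G$, these events are independent. By (2), their probabilities sum to at most
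$$2N\Delta\alpha_0^s\le p^{-2s}d^{-1-0.9s}\le L^6d^{\,4s/(s+1)-1-0.9s}\le L^6d^{-2/15}\le d^{-1/10}.$$
So 20 or more indices are early with probability at most $d^{-2}$.

Let $\mathcal E_G$ be the event that $U$ is good, $G$ is regular, and fewer than 20 indices are early for $G$. It fails with probability at most $3d^{-2}$.

***Step 5: a reference law.*** Let $\omega$ consist of $V$, $j$, $U$, the learner's coins, and the status in $H$ of every set that is private to no index. Given $\omega$ and the previous answers, the rate $\alpha$ of call $i$ is determined. Put $q=1$ if $\alpha>\alpha_1$. Otherwise let $q$ be the probability, given $\omega$, that $x_i(\alpha)$ contains an edge of $H$.

Say that $G$ *fires* at this call if $\alpha\le\alpha_1$ and $x_i(\alpha)\supseteq S\cup\{j\}$ for some $S\in G$. The only unrevealed subsets of $V$ that can affect call $i$ are private to $i$, and they affected no earlier answer. So, given $\omega$, $G$ and the previous answers, the next answer is 1 with probability 1 if $G$ fires and with probability $q$ otherwise. Let $P_G$ be the resulting law of the answer sequence, given $\omega$.

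Let $Q$ be the law under which each answer is instead 1 with probability $q'=\max\{q,1/N\}$. Its support contains that of every $P_G$. Neither $Q$ nor the learner's strategy depends on $j$. Given the rest of $\omega$, the component $j$ is uniform outside $V$. Therefore
$$\mathbb E_\omega\,Q[j\in\Lambda]\le\frac{\sqrt n}{n-m}\le2n^{-1/2}.\tag{6}$$

***Step 6: the second moment.*** Put $\Gamma(G,G')=\sum_yP_G(y)P_{G'}(y)/Q(y)$, summing over answer sequences in the support of $Q$. Consider the corresponding sum over one answer, given the previous answers. It equals 1 if $q=1$. Otherwise:

- If neither $G$ nor $G'$ fires, it is $1+(q-q')^2/(q'(1-q'))\le(1-1/N)^{-1}$.
- If exactly one fires, it is $q/q'\le1$.
- If both fire, it is $1/q'\le N$.

Suppose that $\mathcal E_G$ holds, both fire, and $i$ is not early for $G$. Then some $S\in G$ and $S'\in G'$ have $\theta=\theta_i(S,S')\in(\alpha_0,\alpha]$. Since $U$ is good, $q\ge1-\exp(-(\theta/p)^s/4)$. Thus
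$$1/q'\le1+w(\theta)\le1+Z_i,\qquad Z_i:=\sum_{S\in G,\,S'\in G'}w(\theta_i(S,S')).$$
So the sum for call $i$ is at most $(1-1/N)^{-1}(1+Z_i)$, with an extra factor $N$ if $i$ is early. This bound does not depend on the previous answers or on the chosen rate. Summing out the answers from last to first gives, on $\mathcal E_G$,
$$\Gamma(G,G')\le4N^{20}\prod_{i=1}^N(1+Z_i).$$

Given $V,j,G,G'$, the $Z_i$ are independent, so
$$\mathbb E_U\prod_i(1+Z_i)\le\exp\Bigl(\sum_{S'\in G'}h_G(S')\Bigr).$$
Using (5) and $N^{20}\le d^{60}\le n^{1/10}$, we obtain
$$\mathbb E\bigl[\mathbf 1_{\mathcal E_G}\mathbf 1_{\mathcal E_{G'}}\Gamma(G,G')\bigr]\le4n^{1/5}.\tag{7}$$

Finally, put $W(\omega,y)=\mathbb E_G[\mathbf 1_{\mathcal E_G}P_G(y)]/Q(y)$. Then $\Pr[j\in\Lambda,\ \mathcal E_G]=\mathbb E_\omega\mathbb E_Q[\mathbf 1_{j\in\Lambda}W]$, and the left side of (7) is $\mathbb E_\omega\mathbb E_QW^2$. The Cauchy–Schwarz inequality and (6) give
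$$\Pr[j\in\Lambda]\le\sqrt{8n^{-3/10}}+3d^{-2}=o(1/d),$$
which is (3). □

### Proof of Theorem 3

Fix a $d$-set $D$, which the learner may know. All abstractions below are intersected with $D$. Put
$$r=\sqrt{d/b}\ge32,\qquad t=br,\qquad\rho=s\ln r\cdot s!\,(4/t)^s.$$
Then $\rho\le s\ln r\,(4/r)^s<1$. Let $H$ contain each $s$-subset of $D$ independently with probability $\rho$.

Append a final call that evaluates the learner's output at rate 0, replacing an output larger than $b$ by $\emptyset$. There are now $M=N+1$ calls. Call $i$ evaluates $x_i=P_i\cup R_i(\alpha_i)$, where $R_i(\alpha)=\{u\in D:U_{iu}\le\alpha\}$ and the $U_{iu}$ are independent and uniform. A call is *sparse* if $\alpha_i\le1/r$, and *dense* otherwise.

***Dense calls.*** The set $R_i(1/r)$ has expected size $t$. Its size lies in $[t/2,2t]$ except with probability $2e^{-t/8}\le2r^{-s}$. A set of that size has at least $(t/4)^s/s!$ subsets of size $s$, so it contains an edge except with probability $r^{-s}$. Thus, outside an event of probability $3Mr^{-s}$, every dense call has answer 1 and every sparse call has $|x_i|\le3t$.

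***An ideal experiment.*** Answer each dense call with 1. Answer sparse call $i$ using a fresh, independent copy $H_i$ of the random hypergraph. A *collision* occurs if, for distinct sparse calls $i$ and $k$, some edge of $H_i$ lies in $x_i\cap x_k$.

To couple the experiments, give each $s$-set the status in $H$ that it has in $H_i$, where $i$ is the first sparse call containing it. Give the remaining sets independent statuses. Each status is a fresh Bernoulli variable when it is assigned, so $H$ has the correct law and is independent of $U$ and the learner's coins.

If there is no collision, $H$ and $H_i$ agree inside $x_i$ for every sparse call $i$. If the exceptional event above also does not occur, the real and ideal experiments coincide.

***Collisions.*** Let $X$ be a set of size at most $3t$ determined before a sparse call $k$. Given the history, the expected number of $s$-subsets of $X\cap x_k$ is
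$$\sum_{T\subseteq X,\ |T|=s}\alpha_k^{|T\setminus P_k|}\le\frac{(|P_k|+\alpha_k|X|)^s}{s!}\le\frac{(4b)^s}{s!}.\tag{8}$$
Put $\xi=\rho(4b)^s/s!=s\ln r\,(16/r)^s$. Fix an ordered pair $(i,k)$ with $i\ne k$. We bound the expected number of edges of $H_i$ in $x_i\cap x_k$, counting only runs in which both calls are sparse and the earlier sample has size at most $3t$.

If $k<i$, then $H_i$ is independent of both samples, and (8) bounds the expectation by $\xi$.

If $k>i$, let $y_i$ be the answer to call $i$ and put $\pi_i=\Pr[y_i=1\mid x_i]$ for this sparse call. We may assume $\pi_i>0$, since otherwise $x_i$ has no $s$-subsets. The rest of the run depends on $H_i$ only through $y_i$. Given the whole transcript, an $s$-subset of $x_i$ is therefore in $H_i$ with probability $y_i\rho/\pi_i$. Applying (8) at call $k$ bounds the expectation by $\xi\,\mathbb E[y_i/\pi_i]\le\xi$.

***Conclusion.*** In the ideal experiment, the final call has answer 1 with probability at most $\rho b^s/s!\le\xi$. The real success probability is therefore at most
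$$3Mr^{-s}+M^2\xi\le M^2\ln r\,(32/r)^s.$$
The hypergraph is nonempty with probability at least $1-r^{-s}$, so the assumed learner succeeds with probability at least $1/2$. Hence $M^2\ge(r/32)^s/(2\ln r)$, which is the claimed bound.

For $b=s=9$ and $d\to\infty$, each vertex has expected degree $\rho\binom{d-1}8=\Omega(d^{7/2})$. With probability $1-o(1)$, all $d$ vertices are then dependent, and every minimal abstraction has size exactly 9. So the same bound holds for learners promised these exact values. □
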